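# A Short Convergence Proof for the Inertial Proximal Algorithm for the Split Variational Inclusion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Ma proved weak convergence of an inertial proximal algorithm, and strong convergence of its viscosity version, for a solvable split inclusion between maximal monotone operators in real Hilbert spaces. We give short, self-contained proofs of both theorems for their full parameter ranges: relaxation in $(0,1)$, stepsize factor in $(0,4)$, and summable relative growth of the stepsize. For summable inertial parameters, weak convergence comes from one chain of inequalities. For vanishing, nonsummable viscosity weights, strong convergence comes from one recursion for the unsquared distance. The latter proof needs only one of the two inertial conditions used originally: either the inertial parameters are summable, or the inertial term is negligible relative to the viscosity weight.

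**Keywords:** split variational inclusion problem; inertial technique; adaptive stepsize; viscosity method; weak and strong convergence

**MSC:** 47J25; 47H05; 65K10

## 1. Introduction

Let $X_1,X_2$ be real Hilbert spaces, $A:X_1\to X_2$ a bounded linear operator, and $Y_i:X_i\to2^{X_i}$ $(i=1,2)$ maximal monotone operators. The split variational inclusion problem (SVIP) [1] asks for a point of

$$S=\{p\in X_1:\ 0\in Y_1(p),\ 0\in Y_2(Ap)\}.\tag{1}$$

Taking normal cones for $Y_1$ and $Y_2$ gives the split feasibility problem [2]. Throughout, $\lambda>0$ is fixed, and we write

$$J_i=(I+\lambda Y_i)^{-1},\qquad G_i=I-J_i .$$

### 1.1. Related Algorithms

Byrne et al. [3] studied the iteration

$$p_{n+1}=J_1(p_n-\gamma A^*G_2Ap_n),\qquad 0<\gamma<2/\|A\|^2 .$$

For split feasibility, López et al. [4] avoided $\|A\|$ by computing the stepsize from the current residual. Cholamjiak et al. [5] combined such a stepsize with inertia and a linearized splitting step. Zhang and Ma [6] modified the splitting step and introduced a stepsize that stays away from zero. They proved weak convergence [6, Theorem 1] and, after adding a viscosity term in the sense of [7], strong convergence [6, Theorem 2].

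Theirs are the only proofs of these theorems that we know. They quote nine auxiliary lemmas, among them four on real sequences, including the subsequence lemma of Saejung and Yotkaew [8].

General fixed point theory offers another route, but leaves much to be checked. The inertial theorem of Combettes and Glaudin [9, Theorem 3.1] assumes a summability condition on the iterates and that cluster points are solutions. Cortild and Peypouquet [10] use nondecreasing inertial coefficients, so the present inertial term would have to be treated as a summable error, after first bounding the iterates. The Halpern and viscosity theorems for strongly quasi-nonexpansive sequences in [11,12] have no inertial term, and this theory relies on subsequence selections of the kind introduced by Maingé [13].

### 1.2. Motivation and Contributions

We look for a proof that is short even when all of its auxiliary results are proved. Three changes make this possible.

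- We test whether a weak limit is a solution at the *output* of the splitting step (Lemma 3). No residual has to be transferred back to $p_n$, and we never need to show that $p_{n+1}-p_n\to0$.
- For weak convergence we follow the quantity $\|p_n-p\|+\theta_n\|p_n-p_{n-1}\|$. The single chain (11) then gives boundedness, convergence of the distances and vanishing of the decrease.
- For strong convergence we do not square the distance. The single recursion (14) gives both boundedness and convergence, with no lemma of Maingé or Saejung–Yotkaew type. It also shows that either of the two inertial conditions in [6] suffices.

Several ingredients are borrowed. The algorithms, the stepsize argument and inequality (10) are from [6], and we reprove what we need. Lemma 3(b) combines strong quasi-nonexpansiveness [11,14] with demiclosedness. The last paragraph of the proof of Theorem 1 is Opial's argument [15]. Keeping the decrease inside the recursion, divided by the viscosity weight, is a known device for squared distances; cf. [16,17]. The last step of Theorem 2 is the usual argument behind the recursion lemmas of Liu [18] and Xu [19].

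### 1.3. Organization

Section 2 collects elementary facts. Sections 3 and 4 prove weak and strong convergence. Section 5 treats two special cases, and Section 6 examines the endpoints of the parameter ranges. Sections 7 and 8 contain the conclusions and a discussion.

## 2. Preliminaries

Let $Y$ be maximal monotone on a real Hilbert space $X$. By Minty's theorem [20], $J=(I+\lambda Y)^{-1}$ is single-valued and defined on all of $X$. Put $G=I-J$. Then $Gx=0$ if and only if $0\in Y(x)$. Since $Gx\in\lambda Y(Jx)$, monotonicity gives $\langle Gx-Gy,Jx-Jy\rangle\ge0$, that is,

$$\|Gx-Gy\|^2\le\langle Gx-Gy,\,x-y\rangle\qquad(x,y\in X).\tag{2}$$

Putting $y=x_k$ in (2) and passing to the limit gives the demiclosedness property

$$x_k\rightharpoonup x,\quad Gx_k\to0\quad\Longrightarrow\quad Gx=0.\tag{3}$$

Also, $Gx=0$ if and only if $\|Gy\|^2\le\langle Gy,y-x\rangle$ for all $y$: use (2) in one direction and $y=x$ in the other. Thus the zero set of $G$ is closed and convex, and hence so is $S=\{p:G_1p=0,\ G_2Ap=0\}$.

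We use the identity

$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{4}$$

If $S\ne\emptyset$, the metric projection $P_S$ is nonexpansive and satisfies [20]

$$\langle u-P_Su,\,x-P_Su\rangle\le0\qquad(u\in X_1,\ x\in S).\tag{5}$$

**Lemma 1.** *Let $a_n,t_n\ge0$ with $\sum t_n<\infty$. If $a_{n+1}\le(1+t_n)a_n$ for all large $n$, then $\{a_n\}$ converges.*

**Proof.** The products $\pi_n=\prod_{k<n}(1+t_k)$ increase to a finite limit, and $a_n/\pi_n$ is nonnegative and eventually nonincreasing. □

## 3. Weak Convergence

We make the assumptions of [6].

**(T1)** $S\neq\emptyset$.

**(T2)** $X_1,X_2$ are real Hilbert spaces, $A$ is bounded and linear, and $Y_1,Y_2$ are maximal monotone.

**(T3)** $\lambda,\lambda_1>0$, $\alpha\in(0,1)$, $\delta\in(0,4)$, $\vartheta_n\ge1$ and $\sum(\vartheta_n-1)<\infty$.

**Algorithm 1** ([6]). Choose $p_0,p_1\in X_1$ and $\theta_n\ge0$ with $\sum\theta_n<\infty$. For $n\ge1$, proceed as follows.

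*Step 1.* Extrapolate:
$$\Lambda_n=p_n+\theta_n(p_n-p_{n-1}).\tag{6}$$

*Step 2.* Compute
$$r_n=G_2A\Lambda_n,\quad y_n=\Lambda_n-\lambda_nA^*r_n,\quad w_n=2J_1y_n-y_n,\quad d_n=(1-\alpha)\Lambda_n+\alpha w_n.\tag{7}$$

*Step 3.* Update the stepsize:
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\delta\|r_n\|^2}{2\|A^*r_n\|^2},\ \vartheta_n\lambda_n\right\},&A^*r_n\ne0,\\[2mm] \vartheta_n\lambda_n,&A^*r_n=0.\end{cases}\tag{8}$$

*Step 4.* Set $p_{n+1}=d_n$.

In [6], the quantities $\frac12\|r_n\|^2$, $A^*r_n$ and $w_n$ are written $F(\Lambda_n)$, $\nabla F(\Lambda_n)$ and $z_n-y_n$. The condition $0<\delta<\hat\rho<4$ imposed there amounts to $\delta\in(0,4)$.

In the next two lemmas we assume (T1)–(T3) and let $\{\Lambda_n\}$ be an *arbitrary* sequence in $X_1$, with the other sequences defined by (7) and (8). The lemmas therefore apply in Section 4 as well.

**Lemma 2.** *The stepsizes converge to some $\hat\lambda>0$, and there are $c>0$ and $N\ge1$ such that*

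$$2\lambda_n\|r_n\|^2-\lambda_n^2\|A^*r_n\|^2\ge c\|r_n\|^2\qquad(n\ge N).\tag{9}$$

**Proof.** Let $L=1+\|A\|^2$. By (8),

$$\min\{\lambda_n,\delta/(2L)\}\le\lambda_{n+1}\le\vartheta_n\lambda_n .$$

The upper bound and Lemma 1 give convergence, and the lower bound makes the limit positive. Rule (8) also gives $\lambda_{n+1}\|A^*r_n\|^2\le\frac\delta2\|r_n\|^2$. So the left side of (9) is at least $\big(2\lambda_n-\frac{\delta\lambda_n^2}{2\lambda_{n+1}}\big)\|r_n\|^2$, and this coefficient tends to $(2-\frac\delta2)\hat\lambda>0$. □

**Lemma 3.** *Let $p\in S$ and $\Delta_n=\|\Lambda_n-p\|-\|d_n-p\|$.*

*(a) $\Delta_n\ge0$ for $n\ge N$.*

*(b) If $\Delta_n\to0$ and $d_n\rightharpoonup x$ along a subsequence, then $x\in S$.*

**Proof.** Since $G_1p=0$ and $G_2Ap=0$, inequality (2) gives

$$\langle G_1y_n,y_n-p\rangle\ge\|G_1y_n\|^2,\qquad\langle A^*r_n,\Lambda_n-p\rangle\ge\|r_n\|^2 .$$

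Expand the squares in $w_n=y_n-2G_1y_n$ and $y_n=\Lambda_n-\lambda_nA^*r_n$, and use (9). For $n\ge N$ this yields

$$\|w_n-p\|^2\le\|y_n-p\|^2\le\|\Lambda_n-p\|^2-c\|r_n\|^2 .$$

By (4),

$$\alpha c\|r_n\|^2+\alpha(1-\alpha)\|w_n-\Lambda_n\|^2\le\|\Lambda_n-p\|^2-\|d_n-p\|^2,\tag{10}$$

which proves (a).

Along the subsequence in (b), $d_n$ is bounded, so the right side of (10), which equals $\Delta_n(\Delta_n+2\|d_n-p\|)$, tends to zero. Hence $r_n\to0$ and $w_n-\Lambda_n\to0$. By (7), the four points $\Lambda_n,y_n,w_n,d_n$ then differ by terms tending to zero in norm. Therefore

$$y_n\rightharpoonup x,\quad G_1y_n=\tfrac12(y_n-w_n)\to0,\qquad A\Lambda_n\rightharpoonup Ax,\quad G_2A\Lambda_n=r_n\to0,$$

and (3) gives $x\in S$. □

**Theorem 1.** *Under (T1)–(T3), the sequence $\{p_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

**Proof.** Fix $p\in S$ and put

$$E_n=\|p_n-p\|+\theta_n\|p_n-p_{n-1}\|.$$

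Let $n\ge N$. By Lemma 3(a) and (6), $\|p_{n+1}-p\|\le\|\Lambda_n-p\|\le E_n$. Also $\|p_n-p\|\le E_n$, so $\|p_{n+1}-p_n\|\le2E_n$. Consequently

$$E_{n+1}-2\theta_{n+1}E_n\ \le\ \|p_{n+1}-p\|\ \le\ \|\Lambda_n-p\|\ \le\ E_n.\tag{11}$$

Comparing the two ends and using Lemma 1, we see that $E_n$ converges. Since $\theta_n\to0$, all four terms of (11) have the same limit. Thus $\lim\|p_n-p\|$ exists and $\Delta_n\to0$. So $\{p_n\}$ is bounded, and by Lemma 3(b) each of its weak sequential cluster points lies in $S$.

Let $x,x'$ be two such points. As $p\in S$ was arbitrary,

$$2\langle p_n,x-x'\rangle=\|p_n-x'\|^2-\|p_n-x\|^2+\|x\|^2-\|x'\|^2$$

converges. Its limit equals both $2\langle x,x-x'\rangle$ and $2\langle x',x-x'\rangle$, so $x=x'$. A bounded sequence with only one weak sequential cluster point converges weakly to it. □

## 4. Strong Convergence

We add the following assumptions.

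**(U1)** $f:X_1\to X_1$ is a contraction with constant $\kappa\in[0,1)$.

**(U2)** $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

**(U3)** $\theta_n\ge0$, and at least one of the following holds:

$$\text{(i)}\ \ \sum\theta_n<\infty;\qquad\qquad\text{(ii)}\ \ \frac{\theta_n}{\beta_n}\|p_n-p_{n-1}\|\to0 .$$

**Algorithm 2** ([6]). Choose $p_0,p_1\in X_1$ and inertial parameters as in (U3). For $n\ge1$, perform (6)–(8) and set

$$p_{n+1}=\beta_nf(p_n)+(1-\beta_n)d_n.\tag{12}$$

**Remark 1.** In [6], condition (i) is part of the algorithm. Condition (ii) is secured there by choosing $\theta_n\|p_n-p_{n-1}\|\le\varrho_n$ with $\varrho_n/\beta_n\to0$ [6, Remarks 1 and 2]. The proof in [6] invokes both, so the next theorem contains [6, Theorem 2].

**Theorem 2.** *Under (T1)–(T3) and (U1)–(U3), the sequence $\{p_n\}$ of Algorithm 2 converges strongly to the unique point $p^*$ with $p^*=P_Sf(p^*)$.*

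**Proof.** The contraction $P_S\circ f$ has a unique fixed point $p^*$. Let $\Delta_n$ be as in Lemma 3 with $p=p^*$, and put

$$v=f(p^*)-p^*,\qquad b_n=\|p_n-p^*\|,\qquad\gamma_n=(1-\kappa)\beta_n .$$

In either case of (U3),

$$\|\Lambda_n-p_n\|\le\tau_n(b_n+b_{n-1})+\sigma_n\beta_n,\qquad\tau_n,\sigma_n\ge0,\quad\sum\tau_n<\infty,\quad\sigma_n\to0.\tag{13}$$

Indeed, take $\tau_n=\theta_n$, $\sigma_n=0$ in case (i), and $\tau_n=0$, $\sigma_n=\|\Lambda_n-p_n\|/\beta_n$ in case (ii).

Write $p_{n+1}-p^*=b_{n+1}u_n$, where $u_n$ is a unit vector, or $u_n=0$ if $b_{n+1}=0$. Take the inner product of $u_n$ with

$$p_{n+1}-p^*=\beta_n\big(f(p_n)-f(p^*)\big)+(1-\beta_n)(d_n-p^*)+\beta_nv .$$

Using $\|d_n-p^*\|\le b_n+\|\Lambda_n-p_n\|-\Delta_n$ and (13), we get

$$b_{n+1}\le(1-\gamma_n)b_n+\gamma_nh_n+\tau_n(b_n+b_{n-1}),\tag{14}$$

where

$$h_n=\frac1{1-\kappa}\Big(\langle v,u_n\rangle+\sigma_n-\frac{1-\beta_n}{\beta_n}\Delta_n\Big).$$

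From now on $n\ge N$, so that $\Delta_n\ge0$.

*Boundedness.* We have $h_n\le R:=(\|v\|+\sup_k\sigma_k)/(1-\kappa)$. For $m_n=\max\{R,b_n,b_{n-1}\}$, (14) gives $m_{n+1}\le(1+2\tau_n)m_n$. By Lemma 1, $M:=\sup b_n<\infty$.

*For each $\varepsilon>0$, we have $\min\{b_{n+1},h_n\}\le\varepsilon$ for all large $n$.* Otherwise there is a subsequence along which $b_{n+1}>\varepsilon$, $h_n>\varepsilon$ and $p_{n+1}\rightharpoonup x$ for some $x$. Along it, $d_n\rightharpoonup x$ by (12), because $\beta_n\to0$ and $f(p_n)$ is bounded. Moreover, $h_n>\varepsilon$ forces

$$0\le\Delta_n\le\frac{\beta_n}{1-\beta_n}(\|v\|+\sigma_n)\to0\qquad\text{and}\qquad\langle v,u_n\rangle>(1-\kappa)\varepsilon-\sigma_n .$$

The first relation and Lemma 3(b) give $x\in S$. The second gives

$$\langle v,x-p^*\rangle=\lim b_{n+1}\langle v,u_n\rangle\ge(1-\kappa)\varepsilon^2>0,$$

which contradicts (5) with $u=f(p^*)$.

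*Convergence.* Fix $\varepsilon>0$ and put $a_n=\max\{b_n-\varepsilon,0\}$. For large $n$, either $a_{n+1}=0$, or $h_n\le\varepsilon$ in (14). In both cases

$$a_{n+1}\le(1-\gamma_n)a_n+2M\tau_n .$$

So the nonnegative quantity $a_n+2M\sum_{k\ge n}\tau_k$ decreases by at least $\gamma_na_n$ at each such step. Hence $a_n$ converges and $\sum\gamma_na_n<\infty$. Since $\sum\gamma_n=\infty$, the limit is zero. Thus $\limsup b_n\le\varepsilon$ for every $\varepsilon>0$. □

## 5. Theoretical Application

The applications in [6] follow at once, together with their strongly convergent versions.

### 5.1. Split Minimization Problem

Let $g_i:X_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then $\partial g_i$ is maximal monotone, its zeros are the minimizers of $g_i$, and $(I+\lambda\partial g_i)^{-1}=\operatorname{prox}_{\lambda g_i}$ [20]. Taking $Y_i=\partial g_i$ gives the following.

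**Corollary 1.** *Suppose that $S=\{p\in\operatorname{argmin}g_1:Ap\in\operatorname{argmin}g_2\}$ is nonempty and (T3) holds. With $J_i=\operatorname{prox}_{\lambda g_i}$, Algorithm 1 converges weakly to a point of $S$. Under (U1)–(U3), Algorithm 2 converges strongly to the fixed point of $P_S\circ f$.*

### 5.2. Split Feasibility Problem

For the indicator function of a nonempty closed convex set, the proximal map is the metric projection.

**Corollary 2.** *Let $C\subset X_1$ and $Q\subset X_2$ be closed and convex, let $S=C\cap A^{-1}(Q)$ be nonempty, and assume (T3). Then the conclusions of Corollary 1 hold with $J_1=P_C$ and $J_2=P_Q$.*

## 6. Examples

The algorithms are unchanged, so we refer to [6] for numerical experiments. The two examples below show that Theorem 1 fails at the endpoints $\alpha=1$ and $\delta=4$. In both, $X_1=X_2=\mathbb R$, $A=I$, $\theta_n=0$, $\vartheta_n=1$ and $p_1\ne0$. We let $Y_1$ be the normal cone of $\{0\}$, so that $J_1=0$ and $S=\{0\}$.

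**Example 1.** Let $Y_2=0$ and $\alpha=1$. Then $y_n=p_n$ and $p_{n+1}=-p_n$, so the sequence diverges.

**Example 2.** Let $Y_2=Y_1$, $\delta=4$ and $\lambda_1=2$. Then $\lambda_n=2$, $y_n=-p_n$ and $w_n=p_n$. The sequence stays at $p_1\notin S$.

## 7. Conclusions

Under (T1)–(T3), the splitting step eventually does not increase the distance to any solution, and weak limits of its outputs are solutions whenever the decrease vanishes. With summable inertial parameters, this and (11) give weak convergence. Under (U1)–(U3), this and (14) give strong convergence of the viscosity version.

## 8. Discussion

The only outside results used in Theorems 1 and 2 are Minty's theorem, Banach's contraction principle, and basic facts about projections and weak convergence in Hilbert space. The table compares the argument with that of [6].

| Task | In [6] | Here |
|---|---|---|
| Control of inertia in Theorem 1 | Lemmas 8 and 9, and (20)–(23) | The chain (11) |
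| Cluster points are solutions | (24)–(33), and (49)–(53) for Theorem 2 | Lemma 3(b), used for both theorems |
| Viscosity estimates | Three recursions: (42), (44), (46) | The recursion (14) |
| Passage to the strong limit | The Saejung–Yotkaew lemma, quoted | A direct argument from (14) |

The proofs of the two theorems use the splitting step only through Lemma 3. They therefore apply to any other step $\Lambda_n\mapsto d_n$ that has properties (a) and (b) of that lemma with respect to a nonempty closed convex set $S$.

## References

1. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
2. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
3. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
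4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Cholamjiak, P.; Suantai, S.; Kesornprom, S. Linearized splitting algorithm with inertial extrapolation for solving split variational inclusion problem and applications. *Optimization* **2025**, *75*, 1007–1029.
6. Zhang, Q.; Ma, X. The inertial proximal algorithm for the split variational inclusion problem. *Math. Comput. Appl.* **2026**, published 1 August 2026.
7. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
8. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
9. Combettes, P.L.; Glaudin, L.E. Quasinonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **2017**, *27*, 2356–2380.
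10. Cortild, D.; Peypouquet, J. Krasnoselskii–Mann iterations: Inertia, perturbations and approximation. *J. Optim. Theory Appl.* **2025**, doi:10.1007/s10957-024-02600-5.
11. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *J. Nonlinear Anal. Optim.* **2012**, *3*, 67–77.
12. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
13. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
14. Bruck, R.E.; Reich, S. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **1977**, *3*, 459–470.
15. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
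16. Yao, Y.; Postolache, M.; Liou, Y.C. Strong convergence of a self-adaptive method for the split feasibility problem. *Fixed Point Theory Appl.* **2013**, *2013*, 201.
17. Wang, F.; Xu, H.K. Weak and strong convergence of two algorithms for the split fixed point problem. *Numer. Math. Theory Methods Appl.* **2018**, *11*, 770–781.
18. Liu, L.S. Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces. *J. Math. Anal. Appl.* **1995**, *194*, 114–125.
19. Xu, H.K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **2002**, *66*, 240–256.
20. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
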